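# Lower bounds for cuts from m−1 rows on the intersection of m random knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much of the integer hull of $m\ge2$ binary knapsack constraints $Ax\le b$ in $n$ variables can be recovered from relaxations with $m-1$ rows. Here $m$ is fixed, the columns of $A$ are independent with bounded densities on $[-1,1]^m$, and $b=Ax^*$ for some $x^*\in[\tau,1-\tau]^n$ with $\tau>0$ fixed. Suppose that one adds all incomplete set inequalities and any $2^{(h(\tau)-\varepsilon)n}$ further valid inequalities, where $h$ is the binary entropy and $\varepsilon>0$ is fixed. Suppose that one then performs $cn$ rounds of all cuts from $m-1$ rows, for a small constant $c>0$. We prove that, with high probability, there is still an objective for which only an exponentially small fraction of the integrality gap has been closed. The cuts include knapsack cuts, split cuts and tableau cuts with continuous slacks. The number of rows and the linear order of the number of rounds are both best possible. In particular, two such random knapsacks have split rank $\Theta(n)$, and their integer hull is not an intersection of subexponentially many knapsack polytopes.

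## 1 Introduction

Most general purpose cutting planes are derived from one row at a time. One aggregates the constraints, studies the integer solutions of the resulting row, and returns an inequality to the formulation. It is therefore basic to understand what is lost by never considering all constraints together.

Louveaux and Weismantel [16] raised this question for two binary knapsacks. They exhibited a valid inequality that no aggregation of the two rows yields, and related such inequalities to the signs of the weights. They also introduced incomplete set inequalities, which were remarkably strong in their experiments on random instances. Cuts from two tableau rows were studied in [1]. Closures based on one or several aggregated knapsack rows were investigated in [12], [5] and [11].

A single example does not show whether the loss is typical, nor whether a few more rounds of cuts repair it. Linear lower bounds on the number of rounds are known for special polytopes. Fleming et al. [13] proved one for knapsack cuts from two rows. Dash and Dubey [9] proved one for split cuts and for $k$-dimensional lattice cuts. Their polytopes have $\Theta(n)$ constraints, and they note that the earlier examples of linear split rank have exponentially many. Rothvoß and Sanità [17] constructed polytopes of quadratic rank for the weaker Chvátal–Gomory cuts. We show that $k+1$ random constraints already force linearly many rounds of cuts from $k$ rows, even after exponentially many valid inequalities have been added for free. To our knowledge, no such bound was known for random instances with a fixed number of constraints.

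For $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ we write
$$P=\{x\in[0,1]^n: Ax\le b\},\qquad X=P\cap\{0,1\}^n. \tag{1}$$
Cover inequalities and incomplete set inequalities have the form
$$\sum_{i\in I}x_i-\sum_{j\in I'}x_j\le |I|-1,\qquad I\cap I'=\emptyset. \tag{2}$$
The Euclidean norm of a vector is $|\cdot|$, the unit ball of $\mathbb R^m$ is $\mathbb B$, and $\mathbf 1$ is the all-ones vector. The restriction of $y$ to an index set $F$ is $y_F$. Vectors indexed by a subset are extended by zeros when necessary. We put $h(\tau)=-\tau\log_2\tau-(1-\tau)\log_2(1-\tau)$.

Section 2 introduces a closure that covers the knapsack, split and lattice cuts mentioned above, and states the main theorem. The theorem assumes a fixed number of rows, independent columns with bounded densities, and capacities that are attained at a point well inside the cube. It holds for every sign pattern. Section 3 contains the probabilistic part of the proof. It shows that signed sums of random columns hit very thin ellipsoids while keeping several adversarial linear forms bounded. Section 4 turns this into a statement about the points that survive one round of cuts. The main theorem is proved in Section 5. Section 6 treats continuous variables and simplex tableaux.

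## 2 Cuts from k rows

We want one operation that covers both ways of using $k$ linear forms. The forms may define a knapsack relaxation, or they may define a disjunction.

**Definition 1** Let $Q\subseteq[0,1]^n$ be compact and convex. For $W\in\mathbb R^{k\times n}$ let
$$Q^W=\big\{x:\ (x,x)\in\operatorname{conv}\{(z,y)\in\{0,1\}^n\times Q:\ Wz=Wy\}\big\}.$$
The *$k$-row closure* of $Q$ is $\mathcal C_k(Q)=\bigcap_W Q^W$. Its $t$-th iterate is denoted by $\mathcal C_k^t(Q)$.

The set $\mathcal C_k(Q)$ is compact and convex, lies in $Q$, and contains the binary points of $Q$. It is monotone in $Q$ and can only shrink when $k$ grows.

**Observation 1**

(i) If $k$ inequalities $Wx\le\theta$ are valid for $Q$, then $\mathcal C_k(Q)\subseteq\operatorname{conv}\{z\in\{0,1\}^n:Wz\le\theta\}$.

(ii) If $W\in\mathbb Z^{k\times n}$, then $\mathcal C_k(Q)\subseteq\operatorname{conv}\{y\in Q:Wy\in\mathbb Z^k\}$.

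(iii) For $P$ as in (1), both $\mathcal C_m(P)$ and $\mathcal C_k^{\lceil n/k\rceil}(P)$ equal $\operatorname{conv}(X)$.

*Proof:* For (i) consider the first component of the pairs $(z,y)$, and for (ii) the second. The first claim in (iii) follows from (i). For the second claim, apply (ii) to successive groups of $k$ unit vectors. Imposing integrality on one group after another, and taking the convex hull each time, yields the integer hull [2]. □

By (ii), the set $\mathcal C_k(Q)$ satisfies all $k$-dimensional lattice cuts. In particular $\mathcal C_1(Q)$ satisfies all split cuts, and hence all Chvátal–Gomory and lift-and-project cuts.

**Example 1** For the constraints $2x_1+x_2\le2$ and $-2x_1+x_2\le0$, it is shown in [16] that $x_2\le0$ is not valid for any aggregated knapsack. The choice $W=(1,0)$ shows that it is valid for $\mathcal C_1(P)$. So one round of our closure removes this obstruction.

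We use the bounded density model of smoothed analysis, see [4].

**Definition 2** A matrix with $m$ rows is *$\varphi$-random* if its columns are independent, and each column has a density that is at most $\varphi$ and vanishes outside $[-1,1]^m$.

The columns may have different distributions. For an objective $w$ we write $\operatorname{opt}(Q)=\max\{w\cdot x:x\in Q\}$.

**Theorem 1** *Let $m\ge2$, $\varphi\ge1$, $\tau\in(0,\frac12]$ and $\varepsilon>0$. There are constants $c>0$ and $d_0$ such that, for all sufficiently large $n$, a $\varphi$-random $m\times n$ matrix $G$ has the following property with probability at least $1-2^{-cn}$.*

*Let $d$ be an integer with $d_0\le d\le cn$. Let $A$ differ from $G$ by at most $2^{-d}$ in each entry, and let $b=Ax^*$ with $x^*\in[\tau,1-\tau]^n$. Let $P_0$ arise from $P$ by adding all inequalities (2) that are valid for $X$, and at most $2^{(h(\tau)-\varepsilon)n}$ arbitrary further inequalities that are valid for $X$.*

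*Then $X\ne\emptyset$, and there is $v\in\{0,\pm1\}^n$ such that the objective $w=A^T\mathbf 1+v$ satisfies $\operatorname{opt}(P)>\operatorname{opt}(X)$ and*
$$\frac{\operatorname{opt}(P)-\operatorname{opt}\big(\mathcal C_{m-1}^{\lceil cd\rceil}(P_0)\big)}{\operatorname{opt}(P)-\operatorname{opt}(X)}\le 2^{-cd}. \tag{3}$$

The parameter $d$ is the number of binary digits of the weights that must be random. Taking $A=G$ and $d=\lfloor cn\rfloor$, and using Observation 1, we obtain the first consequence.

**Corollary 1** *Fix $m\ge2$, $\varphi$ and $\tau$, and let $A$ be $\varphi$-random. With probability $1-2^{-\Omega(n)}$ the following holds for all $b\in A[\tau,1-\tau]^n$. The number of rounds of $\mathcal C_{m-1}$ needed to pass from $P$ to $\operatorname{conv}(X)$ is $\Theta(n)$. The split rank and the $(m-1)$-dimensional lattice rank of $P$ are also $\Theta(n)$.*

The second consequence concerns relaxations that may be chosen with full knowledge of $X$.

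**Corollary 2** *In the setting of Theorem 1, with suitable constants $c$ and $d_0$, consider at most $2^{(h(\tau)-\varepsilon)n}$ sets $X_j\supseteq X$. Suppose that each consists of the binary solutions of $m-1$ arbitrary linear inequalities. Then, for some objective with a positive integrality gap, $P\cap\bigcap_j\operatorname{conv}(X_j)$ closes at most the fraction $2^{-cd}$ of that gap.*

*Proof:* Apply Theorem 1 with $\varepsilon/2$, and include in $P_0$ the inequalities that define the sets $X_j$. By Observation 1(i), $\mathcal C_{m-1}(P_0)\subseteq\operatorname{conv}(X_j)$ for all $j$. □

**Example 2** Let the weights be independent and uniform in $\{1,\dots,D\}$ or in $\{-D,\dots,D\}$, and let each capacity be half of its row sum. After scaling, the matrix is within $1/D$ of a $1$-random matrix. Theorem 1 therefore applies with $\tau=\frac12$ whenever $2^d\le D$. For $D\ge2^{d_0}$ it gives a lower bound of $\Omega(\min\{n,\log D\})$ rounds. Now let $m=2$ and let $D$ be a sufficiently large constant. With high probability, any $2^{0.99n}$ knapsack polytopes containing $X$ leave 99% of the gap open for some objective.

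The theorem also applies to an arbitrary matrix with entries in $[-\frac12,\frac12]$ after independent uniform perturbations of any fixed small size. Thus the phenomenon occurs for every sign pattern, including nonnegative weights.

The objective in Theorem 1 depends on the instance and on the added inequalities. We make no claim about independent random objectives, for which branch-and-bound is known to perform well [10]. We have not tried to optimize the constants.

## 3 Signed sums of random columns

The existence of very small signed sums of random numbers goes back to [15], and Fourier methods were applied to random integer programs in [6]. We need a statement that is uniform in the target and in several side conditions. The reason is that cuts are chosen after the weights are known.

We start with a test function of the kind used in [8].

**Lemma 1** *For every $p$ there is a continuous, even, compactly supported function $\psi\ge0$ on $\mathbb R^p$ with $\psi(0)>0$ such that $f(u)=\int\psi(\omega)e^{i\omega\cdot u}d\omega$ satisfies $f(u)\le0$ for $|u|\ge1$.*

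*Proof:* Let $\chi(\omega)=\prod_j\cos^4\omega_j$ on $[-\frac\pi2,\frac\pi2]^p$, and $\chi=0$ elsewhere. This function is twice continuously differentiable. Since $(\cos^4)''=-4\cos^4+12\cos^2\sin^2$, the function $\Delta\chi+4p\chi$ is nonnegative. It is positive at some points where $\chi>0$. Hence $\psi=\chi*(\Delta\chi+4p\chi)$ is nonnegative and $\psi(0)>0$. Its transform is $(4p-|u|^2)\hat\chi(u)^2$, and $\hat\chi$ is real. Rescaling gives the claim. □

The next lemma is a weak form of a theorem of Beck [3].

**Lemma 2** *For every $p$ there is a positive integer $\kappa=\kappa(p)$ with the following property. For any $u_1,\dots,u_N\in[-1,1]^p$, at least $2^N/(\kappa N^p)$ vectors $z\in\{\pm1\}^N$ satisfy $|\sum_i z_iu_i|\le\kappa$.*

*Proof:* Let $\psi$ be supported in the ball of radius $\Omega$, and put $\kappa_0=\Omega\sqrt p$. For uniformly random $z$,
$$\mathbb E\, f\Big(\sum_i z_iu_i/\kappa_0\Big)=\int\psi(\omega)\prod_i\cos(\omega\cdot u_i/\kappa_0)\,d\omega .$$
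The integrand is nonnegative, and it is at least $\psi(0)/4$ on a ball of radius proportional to $1/N$. The left side is at most $f(0)\Pr[\,|\sum_i z_iu_i|\le\kappa_0]$. Any sufficiently large $\kappa\ge\kappa_0$ works. □

**Observation 2** Let $G$ be a $\varphi$-random $m\times N$ matrix, let $u^1,\dots,u^r\in\mathbb Z^N$ be linearly independent, and let $S\subseteq\mathbb R^m$ be measurable. Then
$$\Pr[Gu^j\in S\text{ for all }j]\le(\varphi\operatorname{vol}S)^r.$$

*Proof:* Choose $r$ coordinates on which the $u^j$ form a nonsingular matrix, and condition on all other columns of $G$. The map from the $r$ remaining columns to $(Gu^j)_j$ is affine, and its determinant is a nonzero integer. □

We also use the fact that an affine subspace of dimension $r$ contains at most $2^r$ sign vectors.

**Theorem 2** *Fix $m,\ell,\varphi,B,L\ge1$ and $\gamma\in(0,\frac12]$. There is a constant $K$ such that, for all sufficiently large $N$, a $\varphi$-random $m\times N$ matrix $G=(g_1,\dots,g_N)$ has both of the following properties with probability at least $1-2^{-LN}$.*

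*(a) $\sum_i|t\cdot g_i|\ge N/K$ for every unit vector $t$.*

*(b) For every ellipsoid $E\subseteq B\,\mathbb B$ of volume at least $2^{-(1-\gamma)N}$ and every $R\in[-1,1]^{\ell\times N}$, there is $z\in\{\pm1\}^N$ with $Gz\in E$ and $\|Rz\|_\infty\le K$.*

*Proof:* Throughout, $N$ is large in terms of all constants. We begin with two discretizations.

Write $E=e+M\mathbb B$ with $M$ symmetric and positive definite. The eigenvalues of $M$ lie in $[2^{-N},B]$. Rounding the entries of $e$ and $M/2$ to multiples of $4^{-N}$ gives an ellipsoid inside $E$ whose determinant is at least $3^{-m}\det M$. Put $\theta=\gamma/2$, and shrink this ellipsoid until its determinant is $2^{-(1-\theta)N}$. At most $2^{3(m^2+m)N}$ ellipsoids arise in this way. After increasing $L$ by $3(m^2+m)$, we may therefore treat one fixed ellipsoid $e+M\mathbb B\subseteq B\,\mathbb B$ with
$$\det M=2^{-(1-\theta)N}.$$
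The eigenvalues of this $M$ still lie in $[2^{-N},B]$.

Let $q=\ell+m$. A *grid matrix* is a matrix in $[-1,1]^{q\times N}$ whose entries are multiples of $1/N$. It is *admissible* if its last $m$ rows differ from $G$ by at most $1/N$ in each entry. Given $R$, we append $G$ and round to obtain an admissible grid matrix. This changes each entry of $Rz$ by at most $1$. It thus suffices to prove (b) for admissible grid matrices $R=(r_1,\dots,r_N)$.

Put $\kappa=\kappa(q)$, $\kappa'=\sqrt m(\kappa+1)$ and $t_0=1/(B+2\kappa')$. We shall split the columns into three fixed blocks $I_1,I_2,I_3$. For each block let
$$Z_j(R)=\{z\in\{\pm1\}^{I_j}:|Rz|\le\kappa\}.$$
If $R$ is admissible, then $|Gz|\le\kappa'$ for all $z\in Z_j(R)$.

*Step 1: The first block has no good simultaneous approximation.* A property of this type is also used in [17]. Let $|I_1|=\lceil\theta N/3\rceil$. We claim that, for a small constant $\sigma\in(0,\frac12]$, the following fails with probability at most $2^{-LN}/3$:
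$$\text{if }t_0\le|t|\le4^N,\text{ then }\operatorname{dist}(t\cdot g_i,\pi\mathbb Z)\ge2\sigma\text{ for at least half of the }i\in I_1. \tag{4}$$

For fixed $t$ in this range, integrate the density of $g_i$ along a coordinate $j$ with $|t_j|\ge t_0/\sqrt m$. This gives $\Pr[\operatorname{dist}(t\cdot g_i,\pi\mathbb Z)<3\sigma]\le C_0\sigma$, where $C_0$ depends only on $m,\varphi,t_0$. The probability that this happens for at least half of $I_1$ is at most $(4C_0\sigma)^{|I_1|/2}$. The range of $t$ has a net of mesh $\sigma/\sqrt m$ with $O((4^N/\sigma)^m)$ points. A union bound proves the claim for small $\sigma$.

Since $t_0\le1$, property (4) implies (a) for every $K\ge3/(\sigma\theta)$. Fix $\delta\in(0,\frac12)$ with $(\cos\sigma)^{\theta/6}\le2^{-2\delta}$.

*Step 2: The sums of the second block rarely collide.* Let $|I_2|=\lfloor(1-\theta-\delta)N\rfloor$, and let $r$ be a large constant. Call $z\in\{\pm1\}^{I_2}$ *crowded* if more than $2^r$ vectors $\tilde z\in\{\pm1\}^{I_2}$ satisfy $G(z-\tilde z)\in M\mathbb B$. In this case $r$ of these differences $z-\tilde z$ are linearly independent. By Observation 2, a given $z$ is crowded with probability at most
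$$\big(2^{|I_2|}\varphi\operatorname{vol}(M\mathbb B)\big)^r=O(2^{-\delta rN}).$$
Choose $r>1+L/\delta$. By Markov's inequality, except with probability $2^{-LN}/3$, at most a fraction $2^{-\delta N}$ of the vectors is crowded.

Assume that this is so, and let $R$ be any grid matrix. By Lemma 2, the set $Z_2(R)$ has at least $2^{|I_2|}N^{-O(1)}$ members that are not crowded. A greedy choice among them gives $Y\subseteq Z_2(R)$ such that
$$|M^{-1}G(z-\tilde z)|>1\ \text{ for distinct }z,\tilde z\in Y,\qquad |Y|\det M\ge2^{-\delta N}N^{-O(1)}. \tag{5}$$

*Step 3: The first two blocks reach almost every target.* Take $\psi$ and $f$ from Lemma 1 in dimension $m+q$, with $\psi$ supported in the ball of radius $\Omega$. Put $K_0=\Omega\sqrt q/\sigma$. For a grid matrix $R$, let $U(R)$ be the set of $x\in(B+\kappa')\mathbb B$ for which there is no pair $z^1\in\{\pm1\}^{I_1}$, $z^2\in Z_2(R)$ with
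$$|Rz^1|\le K_0,\qquad Gz^1+Gz^2\in x+M\mathbb B .$$
We show that, on the events of Steps 1 and 2,
$$\operatorname{vol}U(R)\le2^{-\delta N}\quad\text{for every admissible }R. \tag{6}$$

Average the quantity
$$f\big(M^{-1}(Gz^1+Gz^2-x),\,Rz^1/K_0\big)$$
over $z^1\in\{\pm1\}^{I_1}$ and $z^2\in Y$. Up to a positive factor, the result is
$$\Phi(x)=\iint\psi(Mt,K_0s)\,S(t)\,e^{-it\cdot x}\prod_{i\in I_1}\cos(t\cdot g_i+s\cdot r_i)\,ds\,dt,$$
where $S(t)=|Y|^{-1}\sum_{z\in Y}e^{it\cdot Gz}$. By Lemma 1, $\Phi\le0$ on $U(R)$. On the support of the integrand we have $|s\cdot r_i|\le\sigma$ and $|t|\le4^N$. Write $\Phi=\Phi_0+\Phi_1$, where $\Phi_0$ is the contribution of $|t|\le t_0$.

By the symmetry $(t,s)\mapsto(-t,-s)$, we may replace $S(t)e^{-it\cdot x}$ in $\Phi_0$ by the average of $\cos(t\cdot(Gz-x))$ over $z\in Y$. If $|x|\le B+\kappa'$, all cosines that now occur have arguments in $[-1,1]$. The integrand is therefore nonnegative. For $|t|,|s|\le1/N$ it is bounded below by a positive constant. Hence
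$$\Phi_0(x)\ge N^{-O(1)}\quad\text{for }|x|\le B+\kappa'. \tag{7}$$

For $|t|>t_0$, property (4) bounds the absolute value of the product by $(\cos\sigma)^{|I_1|/2}\le2^{-2\delta N}$. Plancherel's theorem gives
$$\int|\Phi_1(x)|^2dx\le O(2^{-4\delta N})\int_{|Mt|\le\Omega}|S(t)|^2dt .$$
To estimate the last integral, bound the indicator of its domain by $e^{\Omega^2-|Mt|^2}$ and substitute $\omega=Mt$. The Gaussian integral and the separation in (5) give
$$\int_{|Mt|\le\Omega}|S(t)|^2dt\le\frac{O(1)}{|Y|^2\det M}\sum_{z,\tilde z\in Y}e^{-|M^{-1}G(z-\tilde z)|^2/4}\le\frac{O(1)}{|Y|\det M}.$$
Thus $\int|\Phi_1|^2\le2^{-3\delta N}N^{O(1)}$. By (7) we have $|\Phi_1|\ge N^{-O(1)}$ on $U(R)$, and (6) follows.

*Step 4: The third block avoids the exceptional targets.* The remaining block has $|I_3|\ge\theta N/3$. Condition on the columns in $I_1\cup I_2$. This determines $U(R)$ for every grid matrix $R$, admissible or not.

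Fix $R$ with $\operatorname{vol}U(R)\le2^{-\delta N}$. By Lemma 2, $Z_3(R)$ contains at least $|I_3|/2$ linearly independent vectors. By Observation 2, the probability that $e-Gz\in U(R)$ for all $z\in Z_3(R)$ is at most $(\varphi2^{-\delta N})^{\theta N/6}$. There are only $(2N+1)^{qN}$ grid matrices. So, except with probability $2^{-LN}/3$, every such $R$ has a vector $z^3\in Z_3(R)$ with $e-Gz^3\notin U(R)$.

Now suppose that none of the three failures occurs, and let $R$ be admissible. By (6), such a vector $z^3$ exists. The point $x=e-Gz^3$ lies in $(B+\kappa')\mathbb B$ but not in $U(R)$. The definition of $U(R)$ supplies $z^1$ and $z^2$. The vector $z=(z^1,z^2,z^3)$ satisfies $Gz\in e+M\mathbb B$ and $|Rz|\le K_0+2\kappa$. □

## 4 Flexible sets of items

This section is deterministic. Here and in Section 5 we use the variables $2x-\mathbf 1$. The cube becomes $[-1,1]^n$ and the binary points become sign vectors. The closure $\mathcal C_k$ commutes with this change of variables.

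Let $A$ have entries in $[-2,2]$. We fix
$$p=2m+1,\qquad \kappa=\kappa(m+1),\qquad \gamma=\frac1{6m},\qquad B_0=2p^2\kappa+2(m+1)\sqrt m .$$
Let $K$ be a positive integer, let $\lambda\in(0,1]$, and put
$$C=m+1+p^2(2K+\kappa)+4K\sqrt m .$$

**Definition 3** Let $k\in\{m-1,m\}$. A *direction* is a unit vector of $\mathbb R^m$ if $k=m-1$, and it is the zero vector if $k=m$. A set $F$ of items is *$k$-flexible* if every $F'\subseteq F$ with $|F'|\ge(1-\gamma)|F|$ satisfies the following conditions.

(i) The set $A[-1,1]^{F'}$ contains $\frac{|F'|}{2K}\mathbb B$.

(ii) For every direction $\xi$, every $e\in B_0\mathbb B$ and every $R\in[-1,1]^{p\times F'}$, there are $z\in\{\pm1\}^{F'}$ and $t\in[0,2]$ with
$$\|Az-e-t\xi\|_\infty\le\lambda,\qquad\|Rz\|_\infty\le K.$$

The idea is that $m-1$ linear forms always overlook one direction $\xi$ in the space of the $m$ row activities. A rounding must be very accurate across $\xi$, but it may err by a constant along $\xi$. This is why one can work with an accuracy $\lambda$ that is much finer than the spacing of the binary solutions.

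We need two preparations.

**Observation 3** Let $\tilde x\in[-1,1]^n$, let $w\in\mathbb R^n$, and let $F$ be a set of items. There is $x\in[-1,1]^n$ with
$$Ax=A\tilde x,\qquad \|x_F\|_1=\|\tilde x_F\|_1,\qquad w\cdot x\ge w\cdot\tilde x,$$
that agrees with $\tilde x$ wherever $|\tilde x_i|=1$. Moreover, apart from at most $m+1$ *exceptional* coordinates, $x_i\in\{0,\pm1\}$ for $i\in F$ and $x_i\in\{\pm1\}$ for $i\notin F$.

*Proof:* Fix the coordinates with $|\tilde x_i|=1$. Restrict each other coordinate in $F$ to one of the intervals $[0,1]$, $[-1,0]$ that contains $\tilde x_i$. On this box the two equalities form $m+1$ linear equations. Take a vertex of the resulting polytope that maximizes $w$. □

The next lemma sets aside a bounded number of items that can absorb the rounding error of all the others. It is important that the bound on $|Az_H|$ does not depend on $K$.

**Lemma 3** *Let $V\in\mathbb R^{p\times n}$ and let $F_0$ be a set of items. There are*

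- *a set $H\subseteq F_0$ with $|H|\le p^2(2K+\kappa)$,*
- *a vector $z_H\in\{\pm1\}^H$ with $|Az_H|\le2p^2\kappa$, and*
- *a matrix $R\in[-1,1]^{p\times(F_0\setminus H)}$*

*with the following property. For every $z\in\mathbb R^{F_0\setminus H}$ with $\|Rz\|_\infty\le K$ there is $y_H\in[-1,1]^H$ with $Vy_H=Vz_H+Vz$.*

*Proof:* Every finite family in $\mathbb R^p$ has a subfamily of at most $p$ vectors that expresses all members with coefficients in $[-1,1]$. Indeed, by Cramer's rule, a basis of the span that has maximum volume among the subfamilies will do.

Remove such a subfamily from the columns of $V$ indexed by $F_0$, and repeat this $p(2K+\kappa)$ times in total. Empty subfamilies are allowed. Denote the removed index sets by $H_{jl}$, where $1\le j\le p$ and $1\le l\le2K+\kappa$, and let $H$ be their union. Choose one more such subfamily $u_1,\dots,u_p$ among the remaining columns, padded with zero vectors. Its coefficients define $R$, so that
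$$Vz=\sum_j(Rz)_ju_j\qquad\text{for all }z\in\mathbb R^{F_0\setminus H}.$$

For all $j,l$ there is $\alpha^{jl}\in[-1,1]^{H_{jl}}$ with $V\alpha^{jl}=u_j$. Let $\epsilon^{jl}\in\{\pm1\}^{H_{jl}}$ be its sign vector, with arbitrary signs at zero entries. For each $j$ apply Lemma 2 to the vectors $(A\epsilon^{jl}/(2p),1)\in[-1,1]^{m+1}$. This gives signs $\sigma_{jl}$ with
$$\Big|\sum_l\sigma_{jl}A\epsilon^{jl}\Big|\le2p\kappa,\qquad\Big|\sum_l\sigma_{jl}\Big|\le\kappa .$$
Let $z_H$ equal $-\sigma_{jl}\epsilon^{jl}$ on $H_{jl}$. Then $|Az_H|\le2p^2\kappa$.

Adding $t\sigma_{jl}\alpha^{jl}$ to $z_H$, where $t\in[0,1]$, keeps the vector in the cube and adds $t\sigma_{jl}u_j$ to its image under $V$. For each $j$, both signs occur at least $K$ times among the $\sigma_{jl}$. Since the sets $H_{jl}$ are disjoint, we can add $(Rz)_ju_j$ for every $j$ in this way. □

For a face of the cube in which the items of $F$ are free, and for $\beta\in\mathbb R^m$, define
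$$Q(s,\rho)=\{y\text{ in the face}:\ \|y_F\|_1\le s,\ \|Ay-\beta\|_\infty\le\rho\}. \tag{8}$$
The following statement is a protection lemma in the tradition of [7].

**Proposition 1** *Let $F$ be $k$-flexible, and let $s,\rho\ge0$ with $s+2C\le\gamma|F|$. Then*
$$Q(s,\rho)\subseteq\mathcal C_k\big(Q(s+2C,\rho+2\lambda)\big).$$

*Proof:* Fix $x^0\in Q(s,\rho)$ and $W\in\mathbb R^{k\times n}$. Every linear functional on pairs $(z,y)$ has the form $w\cdot y+w'\cdot(z-y)$. By the separation theorem, it suffices to find, for given $w$ and $w'$, a sign vector $z$ and a point $y\in Q(s+2C,\rho+2\lambda)$ with
$$Wz=Wy,\qquad w'\cdot(z-y)\ge0,\qquad w\cdot y\ge w\cdot x^0. \tag{9}$$

Let $x$ maximize $w$ over $Q(s+C,\rho+\lambda)$. We may assume that $x$ has the form given in Observation 3. Let $V$ consist of the rows of $A$, the rows of $W$ and the row $w'$, with a zero row added if $k=m-1$. Apply Lemma 3 to $F_0=\{i\in F:x_i=0\}$, and put $F'=F_0\setminus H$. Then
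$$|F\setminus F'|\le(s+C)+(m+1)+|H|\le s+2C\le\gamma|F|.$$
So Definition 3 applies to $F'$. Also $|F'|\ge\gamma|F|\ge C$.

By condition (i), each standard basis vector of $\mathbb R^m$ has a preimage under $A$ in $\mathbb R^{F'}$ with entries of absolute value at most $2K/|F'|$. Let $\Lambda$ be the matrix with these preimages as columns. Then
$$A\Lambda\xi=\xi,\qquad \|\Lambda\xi\|_\infty\le\frac{2K\sqrt m}{|F'|}\,|\xi|\qquad\text{for all }\xi\in\mathbb R^m.$$
Choose a direction $\xi$ with
$$W\Lambda\xi=0,\qquad w'\cdot\Lambda\xi\ge0 .$$
For $k=m-1$ this is possible because $W\Lambda$ has a nontrivial kernel. For $k=m$ we have $\xi=0$.

We now define $z$. On $H$ it equals $z_H$. Outside $F_0$, let $z_i$ be a sign nearest to $x_i$. This changes only the exceptional coordinates. If $z'$ denotes the part of $z$ defined so far, then $e=Ax-Az'$ satisfies
$$|e|\le2p^2\kappa+2(m+1)\sqrt m=B_0.$$
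Condition (ii), applied with the matrix $R$ of Lemma 3, gives $z_{F'}$ and $t\in[0,2]$ such that
$$\|Az-Ax-t\xi\|_\infty\le\lambda,\qquad\|Rz_{F'}\|_\infty\le K .$$

Let $y_H$ be the vector that Lemma 3 provides for $z_{F'}$. Define $y$ to be $z$ outside $F_0$, to be $y_H$ on $H$, and to be $-t\Lambda\xi$ on $F'$. Since $|F'|\ge4K\sqrt m$, the point $y$ lies in the cube. By construction,
$$V(z-y)=tV\Lambda\xi .$$
This gives the first two conditions in (9), and also $Ay=Az-t\xi$. Consequently
$$\|Ay-Ax\|_\infty\le\lambda,\qquad\|y-x\|_1\le C,\qquad y_i=x_i\text{ whenever }|x_i|=1. \tag{10}$$
In particular $y\in Q(s+2C,\rho+2\lambda)$.

For the last condition in (9), consider, for small $\mu>0$, the point
$$x+\mu(x^0-y)=(1-\mu)x+\mu x^0+\mu(x-y).$$
It lies in the face by the third part of (10). The $\ell_1$-norm of its $F$-part is at most $(1-\mu)(s+C)+\mu s+\mu C=s+C$. In the same way, its image under $A$ is within $\rho+\lambda$ of $\beta$. So the point belongs to $Q(s+C,\rho+\lambda)$. The optimality of $x$ gives $w\cdot(x^0-y)\le0$. □

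## 5 The strength of cuts from m−1 rows

We now prove Theorem 1. We construct exponentially many faces of the cube, each with an integrality gap that Proposition 1 protects. We then show that a valid inequality can disturb at most one of them.

In sign variables the constraints read $Ay\le b$, where we reuse the letter $b$ for $Ay^*$ and $\|y^*\|_\infty\le1-2\tau$. The ratio (3) is not affected by this change. We may assume that $\varepsilon<h(\tau)$.

*The constants.* We use Theorem 2 with $\ell=p+m$, $B=B_0+2$ and $\gamma=1/(6m)$. Let $K_1$ be its constant for $L=4$. Put $\eta=\varepsilon/10$, and choose $\alpha\in(0,\eta]$ with
$$h(\alpha)\le\eta,\qquad 5\sqrt m\,\alpha\le\tau\eta/K_1 .$$
Let $K\ge K_1$ be an integer for which Theorem 2 holds with $L=4/\alpha$. This determines $C$. Choose a sufficiently small
$$c\le\min\Big\{\frac\alpha{10},\ \frac\gamma{4C},\ \frac1{4m^2}\Big\},$$
and finally a sufficiently large $d_0$. For $d_0\le d\le cn$ put
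$$\lambda=2^{-2d/(2m-1)},\qquad\Gamma=\tfrac14\,2^{-d/m},\qquad T=\lceil cd\rceil .$$

*The random events.* Let $H_1$ consist of the last $\lceil\eta n\rceil$ items. With probability at least $1-2^{-cn}$ the following three statements hold.

1. The columns in $H_1$ satisfy Theorem 2(a) with the constant $K_1$.
2. Every set of at least $\alpha n/2$ columns satisfies (a) and (b).
3. For each $d$ with $d_0\le d\le cn$, there is a set $J$ of $d$ items among the first $n/2$ such that all subsets of $J$ of size at least $d/2$ satisfy (a) and (b).

Indeed, the first statement fails with probability at most $2^{-4\eta n}$, and the second with probability at most $2^n2^{-2n}$. In the third, one candidate for $J$ fails with probability at most $2^d2^{-2d}$. There are $\lfloor n/(2d)\rfloor$ disjoint candidates, and all of them fail with probability at most $2^{-n/4}$. It remains to sum over $d$.

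From now on we assume these three statements, and we fix $d$, $J$, $A$, $b$ and $P_0$.

**Lemma 4** *The set $J$ is $(m-1)$-flexible. Every set of at least $\alpha n$ items is $m$-flexible. The set $A[-1,1]^{H_1}$ contains $\frac{\eta n}{2K_1}\mathbb B$.*

*Proof:* The support function of $A[-1,1]^{F'}$ at a unit vector $t$ is $\sum_{i\in F'}|t\cdot a_i|$, where $a_i$ are the columns of $A$. By (a) it is at least $|F'|(1/K-\sqrt m\,2^{-d})\ge|F'|/(2K)$. This proves condition (i). The claim on $H_1$ follows in the same way.

For condition (ii), append the rows of $2^d(A-G)$ to $R$. The vector $z$ provided by (b) then satisfies $\|Az-Gz\|_\infty\le K2^{-d}\le\lambda/2$. It remains to choose the ellipsoid.

For $J$, take the ellipsoid with center $e+\xi$, semi-axis $1$ along $\xi$, and all other semi-axes $\lambda/2$. Its volume is a constant multiple of $2^{-(1-1/(2m-1))d}$. For large $d$ this exceeds $2^{-(1-2\gamma)d}$, which is at least $2^{-(1-\gamma)|F'|}$.

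For a set of at least $\alpha n$ items, take the ball with center $e$ and radius $\lambda/2$. Its volume is at least a constant multiple of $2^{-2d}\ge2^{-\alpha n/5}$, which is again large enough. □

The $2^d$ cubes of side $4\Gamma$ centered at the points $Az$, $z\in\{\pm1\}^J$, have total volume $1$. Hence there is $\beta^*\in[-1,1]^m$ with
$$\|Az-\beta^*\|_\infty\ge2\Gamma\qquad\text{for all }z\in\{\pm1\}^J. \tag{11}$$
We fix the items outside $J$, in many different ways, so that the residual capacity is almost $\beta^*$.

**Lemma 5** *There is a set $\mathcal V$ of more than $2^{(h(\tau)-\varepsilon)n}$ sign vectors on the complement of $J$ with the following properties. Any two of them differ in at least $\alpha n$ coordinates, and*
$$\|b-Av-\beta^*\|_\infty\le\lambda\qquad\text{for all }v\in\mathcal V. \tag{12}$$

*Proof:* Let $H_2$ be a set of $\lceil\alpha n\rceil$ items outside $J\cup H_1$. Let $I$ consist of all items outside $J\cup H_1\cup H_2$, so that $|I|\ge(1-3\eta)n-2$.

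Draw $u\in\{\pm1\}^I$ with independent coordinates of mean $y_i^*$. Then $\mathbb E|A(u-y^*_I)|^2=O(n)$. The negative binary logarithm of the probability of the outcome has mean at least $h(\tau)|I|$ and variance $O(n)$. By Chebyshev's inequality, with probability at least $\frac12$ the outcome has probability at most $2^{-h(\tau)|I|+n^{2/3}}$ and satisfies
$$|A(u-y_I^*)|\le n^{2/3}. \tag{13}$$
So at least $2^{h(\tau)|I|-n^{2/3}-1}$ vectors satisfy (13). A Hamming ball of radius $\alpha n$ has at most $2^{h(\alpha)n}$ points. A greedy choice therefore gives more than $2^{(h(\tau)-\varepsilon)n}$ such vectors at pairwise distance at least $\alpha n$.

We extend each chosen $u$ to $H_1\cup H_2$. We have $b-Au-\beta^*=Ay^*_{H_1}+\zeta$, where
$$|\zeta|\le n^{2/3}+2\sqrt m\,|J\cup H_2|+\sqrt m\le5\sqrt m\,\alpha n\le\tau\eta n/K_1 .$$
By Lemma 4, $\zeta\in A[-2\tau,2\tau]^{H_1}$. Hence the system $Ay=b-Au-\beta^*$ has a solution in $[-1,1]^{H_1}$. A vertex solution has at most $m$ coordinates different from $\pm1$. Rounding these leaves a residual of norm at most $2m\sqrt m\le B_0$. Since $H_2$ is $m$-flexible, suitable signs on $H_2$ match this residual up to $\lambda$. □

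Put $\beta=b-(2T+2)\lambda\mathbf 1$. For $v\in\mathcal V$, use (8) with $F=J$ and with the face on which the coordinates outside $J$ equal $v$. Define
$$Q_v^t=Q\big(\gamma d-2-2Ct,\ 2(T-t)\lambda\big),\qquad t=0,\dots,T.$$
By the choice of $c$ and $d_0$, the first argument is always at least $C$. Every $y\in Q_v^0$ satisfies
$$Ay\le b-2\lambda\mathbf 1. \tag{14}$$

By (12), both $\beta-Av$ and $b-Av$ have maximum norm at most $2$. By condition (i) for $J$, each of them equals $Ay_J$ for some $y_J$ with $\|y_J\|_\infty\le4K\sqrt m/d$, and hence with $\|y_J\|_1\le C$. It follows that
$$Q_v^T\ne\emptyset,\qquad\text{and the face of }v\text{ contains a point with }Ay=b. \tag{15}$$

The next lemma shows that the added inequalities do little harm. Its first part is a midpoint argument, as for the hiding sets of [14].

**Lemma 6**

*(i) The set $X$ is nonempty. An inequality that is valid for $X$ is violated on $Q_v^0$ for at most one $v\in\mathcal V$.*

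*(ii) Every inequality (2) that is valid for $X$ holds on all sets $Q_v^0$.*

*Proof:* (i) Let $y\in Q_v^0$ and $y'\in Q_{v'}^0$ with $v\ne v'$. It suffices to show that their midpoint $x$ lies in $\operatorname{conv}(X)$. The set $F$ on which $v$ and $v'$ differ is $m$-flexible, and $x_F=0$. Use (8) for the whole cube, with this $F$ and with $Ax$ in place of $\beta$. By (14) we have $Q(2C,2\lambda)\subseteq P$. Proposition 1 and Observation 1(iii) give
$$x\in Q(0,0)\subseteq\mathcal C_m\big(Q(2C,2\lambda)\big)\subseteq\mathcal C_m(P)=\operatorname{conv}(X).$$

(ii) In sign variables the inequality reads $\sum_{i\in S}(1-\sigma_iy_i)\ge2$ for some index set $S$ and some $\sigma\in\{\pm1\}^S$. Its validity means that no point of $X$ agrees with $\sigma$ on $S$.

Suppose that $y\in Q_v^0$ violates it, and obtain $\tilde x$ from $y$ by setting the coordinates in $S$ to $\sigma$. Then $\|\tilde x-y\|_1<2$. So $\tilde x$ lies in the face of $v$, and it satisfies $\|\tilde x_J\|_1\le\gamma d$ and $A\tilde x\le b+4\cdot\mathbf 1$. Let $x$ be given by Observation 3 with $F=J$, and put $F'=\{i\in J:|x_i|<1\}$. Then $|F'|\ge(1-\gamma)d$.

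The vector $e=Ax_{F'}-7\cdot\mathbf 1$ has norm at most $2(m+1)\sqrt m+7\sqrt m\le B_0$. Condition (ii) of Definition 3, with any direction, gives signs $z_{F'}$ with $Az_{F'}\le e+3\cdot\mathbf 1$. Replacing $x_{F'}$ by $z_{F'}$ produces a point of $X$ that agrees with $\sigma$ on $S$. This is a contradiction. □

*Proof of Theorem 1:* By (14) and Lemmas 5 and 6, there is $v\in\mathcal V$ with $Q_v^0\subseteq P_0$. Since $J$ is $(m-1)$-flexible, Proposition 1 gives $Q_v^{t+1}\subseteq\mathcal C_{m-1}(Q_v^t)$ for $t<T$. By monotonicity,
$$Q_v^T\subseteq\mathcal C_{m-1}^T(P_0).$$

Let $w=A^T\mathbf 1+v$ and $U=\mathbf 1\cdot b+n-d$. Clearly $w\cdot y\le U$ on $P$, and (15) shows that $\operatorname{opt}(P)=U$. The points of the nonempty set $Q_v^T$ satisfy $Ay=\beta$, so
$$\operatorname{opt}\big(\mathcal C_{m-1}^T(P_0)\big)\ge U-m(2T+2)\lambda .$$

Now let $z\in X$. If $z$ differs from $v$ outside $J$, then $w\cdot z\le U-2$. Otherwise the nonnegative vector $b-Az$ has maximum norm at least $2\Gamma-\lambda\ge\Gamma$, by (11) and (12). In both cases $w\cdot z\le U-\Gamma$.

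The ratio in (3) is therefore at most
$$\frac{m(2T+2)\lambda}{\Gamma}=8m(T+1)\,2^{-d/(m(2m-1))}\le2^{-cd}.\qquad\square$$

## 6 Extension to the mixed case

In [16] the inequalities for two knapsacks are lifted to a model with continuous variables, so that they can be read from a simplex tableau. We show that the bound on the number of rounds covers this setting too. We return to binary variables.

Consider a formulation
$$Dx+Es=f,\qquad x\in[0,1]^n,\qquad s\ge0, \tag{16}$$
in which $s$ collects all continuous variables, including the slacks. For a matrix $U$ with $k$ rows, the corresponding *$k$-row relaxation* is
$$\{(x,s):\ x\in\{0,1\}^n,\ s\ge0,\ UDx+UEs=Uf\}. \tag{17}$$
Any $k$ rows of any simplex tableau give a set of this form. A *round* adds finitely many inequalities, each valid for some set (17), together with a new continuous slack for each of them.

**Proposition 2** *Let $Q\subseteq[0,1]^n$ be compact and convex. Suppose that an affine map $s(\cdot)$ makes $(x,s(x))$ feasible for (16) for all $x\in Q$. Then, after any $t$ rounds, there is an affine extension of this map that makes all $x\in\mathcal C_k^t(Q)$ feasible.*

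*Proof:* It suffices to treat one round. Given $U$, put $W=UD$. If $z\in\{0,1\}^n$, $y\in Q$ and $Wz=Wy$, then $(z,s(y))$ belongs to (17). For $x\in\mathcal C_k(Q)$, the pair $(x,x)$ is a convex combination of such pairs $(z,y)$. As $s(\cdot)$ is affine, $(x,s(x))$ lies in the convex hull of (17). Thus $(x,s(x))$ satisfies every new inequality. The new slacks at this point are affine functions of $x$. □

**Corollary 3** *Let $A$, $b$ and $d$ be as in Theorem 1, and let $G$ have the property stated there. Start from the linear relaxation of $X$, or from that of*
$$\{(x,s)\in\{0,1\}^n\times\mathbb R_+^m:\ Ax\le b+s\}.$$
*Then more than $\lceil cd\rceil$ rounds of inequalities from $(m-1)$-row relaxations (17) are needed to obtain the convex hull.*

*Proof:* Apply Proposition 2 to $Q=P$, with the slacks $b-Ax$ and, in the mixed model, with $s=0$. By Theorem 1, a point with $x\notin\operatorname{conv}(X)$ survives $\lceil cd\rceil$ rounds. In the mixed model this point has $s=0$, and the face $s=0$ of the convex hull is $\operatorname{conv}(X)\times\{0\}$. □

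The sets (17) treat all slacks as continuous. Split cuts that use the integrality of slacks are covered by Observation 1(ii). Arbitrary reformulations with additional integer variables are outside the scope of our results.

## References

[1] K. Andersen, Q. Louveaux, R. Weismantel, and L. A. Wolsey. Inequalities from two rows of a simplex tableau. In *Proc. IPCO 2007*, Lecture Notes in Computer Science 4513, pages 1–15, 2007.

[2] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[3] J. Beck. On a geometric problem of Erdős, Sárközy, and Szemerédi concerning vector sums. *European Journal of Combinatorics*, 4:1–10, 1983.

[4] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

[5] M. Bodur, A. Del Pia, S. S. Dey, M. Molinaro, and S. Pokutta. Aggregation-based cutting-planes for packing and covering integer programs. arXiv:1606.08951, 2016.

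[6] S. Borst, D. Dadush, and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. In *Proc. SODA 2023*.

[7] V. Chvátal, W. Cook, and M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications*, 114/115:455–499, 1989.

[8] H. Cohn and N. Elkies. New upper bounds on sphere packings I. *Annals of Mathematics*, 157:689–714, 2003.

[9] S. Dash and Y. Dubey. On polytopes with linear rank with respect to generalizations of the split closure. arXiv:2110.04344, 2021.

[10] S. S. Dey, Y. Dubey, and M. Molinaro. Branch-and-bound solves random binary IPs in polytime. In *Proc. SODA 2021*.

[11] S. S. Dey, A. Iroume, and G. Wang. The strength of multi-row aggregation cuts for sign-pattern integer programs. arXiv:1711.06963, 2017.

[12] M. Fischetti and A. Lodi. On the knapsack closure of 0-1 integer linear programs. *Electronic Notes in Discrete Mathematics*, 36:799–804, 2010.

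[13] N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, and A. Wigderson. On the power and limitations of branch and cut. In *Proc. CCC 2021*.

[14] V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154:407–425, 2015.

[15] N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko. Probabilistic analysis of optimum partitioning. *Journal of Applied Probability*, 23:626–645, 1986.

[16] Q. Louveaux and R. Weismantel. Polyhedral properties for the intersection of two knapsacks. *Mathematical Programming*, 113:15–37, 2008.

[17] T. Rothvoß and L. Sanità. 0/1 polytopes with quadratic Chvátal rank. *Operations Research*, 65:212–220, 2017.
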